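\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{On the Structure of the State Constraint Multiplier\\
at an Extended Weak Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an autonomous optimal control problem with free endpoints, $C^2$ data
and one state constraint, which is regular of order one along the reference
process and inactive at its ends. Dmitruk and Samylovskiy showed that, at an
extended weak minimum with one boundary interval, transversal junctions and a
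Lipschitz boundary control, the multiplier of the constraint is a density plus
at most two atoms. We allow an arbitrary bounded measurable control and prove
that the multiplier still has no singular continuous component, provided the
set of junction points has zero Hausdorff measure of dimension $1/2$ (for
instance, is countable). No convexity or strengthened Legendre condition is
assumed. Examples show that atoms, even infinitely many, do occur at an extended
weak minimum, and that the multiplier can be purely singular continuous if the
minimum is only weak or if the constraint has order two.
\end{abstract}

\section{Introduction}

In the optimality conditions of Dubovitskii and Milyutin \cite{DM}, a state
constraint is accounted for by a non-negative measure. Such a measure may have
a density, atoms, and a singular continuous component. The first two leave the
adjoint equation an ordinary differential equation with jumps, while the third
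does not. It is therefore important to know when the third is absent.

Dmitruk and Samylovskiy \cite[Theorems 9.1 and 14.1]{DS}, developing an idea of
Gamkrelidze \cite{Pont}, obtained such a result for the extended weak minimum.
Their trajectory has one boundary interval, which it enters and leaves
transversally. On this interval their control is Lipschitz continuous and
interior to the control set. The stationarity condition expresses the
distribution function of the measure through the control, so the regularity
of the former is inherited from the regularity assumed of the latter. If the
control is only continuous or measurable, this argument does not exclude a
singular continuous component.

Other results on the measure rest on the maximum condition over the whole
control set. For regular extremals it excludes atoms \cite{ADMC,AKP}, and
Arutyunov and Karamzin \cite{AK} proved H\"older continuity of the distribution
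function; see also \cite{BF}. Lipschitz continuity is known under strong
convexity or the strengthened Legendre condition \cite{Hager,GV,GK}. At an
extended weak minimum, however, the maximum condition holds only in a tube
around the reference control, and this tube is as discontinuous as the control
itself. The question of atoms in this situation was left open in
\cite[Sec.~10]{DS}. In the discussion that followed \cite{Kar,Reply}, it was
asserted in \cite{Reply} that the maximum condition in the tube excludes atoms
at the junction points.

Here we keep the type of minimum and the free endpoints of \cite{DS}, take $C^2$
data and a regular constraint of order one, and let the control be any bounded
measurable function. We prove that the measure has no singular continuous
component on boundary intervals. It has none at all if the set of junction
points has zero $1/2$-dimensional Hausdorff measure. We also locate the atoms
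and show that, contrary to the assertion in \cite{Reply}, they can be present.
Finally, we show that the absence of the singular continuous component fails
for the classical weak minimum, and also for constraints of order two.

The proof has two steps. First we compare the maximum conditions at two instants
at which the control takes close values. This bounds the increment of the measure
by an antisymmetric expression in the velocities of the state and adjoint
variables. Then we estimate that expression by means of the second variation
with respect to changes of time. The use of the speed of time as a control goes
back to \cite{DM}, and second variations of this kind are familiar for bang-bang
controls \cite{AG}. The resulting quadratic form is totally singular, and we treat
it by the method of Jacobson, Speyer and Molinari \cite{JS,Mol}.

\section{Problem Statement}

We deal with the following problem on a fixed interval $[0,T]$:
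\[
\mbox{\bf Problem A:}\quad
\begin{cases}
\dot y=f(y,u),\qquad J(y(0),y(T))\to\min,\\
u(t)\in U:=\{u:\ \varphi(u)\le 0\},\qquad \Phi(y(t))\ge 0 .
\end{cases}
\]
A process is a pair $w=(y,u)$ with an absolutely continuous $y:[0,T]\to\R^n$ and
a bounded measurable $u:[0,T]\to\R^m$. The function $\Phi$ is scalar, and
$\varphi$ has finitely many components $\varphi_i$, possibly none. The functions
$f,\varphi,\Phi,J$ are of class $C^2$. For brevity they are defined everywhere;
otherwise one decreases the number $\e$ of Sec.~\ref{s:min}. This is the general
problem of \cite{DS}, called there Problem~C. We put
\[
g(y,u)=\Phi'(y)f(y,u),\qquad H(\psi,y,u)=\psi f(y,u),\qquad
I(u)=\{i:\varphi_i(u)=0\}.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to constants that do not depend
on the instants of time or the variations under consideration.

\section{The Reference Process}

Let $w^0=(y^0,u^0)$ be admissible and $x^0(t)=\Phi(y^0(t))$. The set
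$M=\{t:x^0(t)=0\}$ is the \emph{contact set}, which we assume nonempty. The points
of its boundary $\partial M$ are the \emph{junction points}. A nondegenerate
segment contained in $M$ is a \emph{boundary interval}.

Let $\G$ be the closure in measure of the graph of $u^0$, that is, the support of
the image of Lebesgue measure under $t\mapsto(t,u^0(t))$. It is compact and
contains $(t,u^0(t))$ for almost all $t$.

\medskip\noindent{\bf Assumption R.}
\begin{enumerate}[(R1)]
\item $x^0(0)>0$ and $x^0(T)>0$.
\item For $(t,u)\in\G$, the gradients $\varphi_i'(u)$, $i\in I(u)$, are positively
independent.
\item If $(t,u)\in\G$, $t\in M$ and $g(y^0(t),u)=0$, then the vectors
$g_u(y^0(t),u)$ and $\varphi_i'(u)$, $i\in I(u)$, are linearly independent.
\end{enumerate}

Condition (R3) is Gamkrelidze's regularity condition for a constraint of order
one. The processes considered in \cite{DS} satisfy Assumption R. We use (R3)
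mainly through a family of corrections, which change $\dot x$ either by moving
the control or by changing the speed of time.

\begin{lemma}\label{l:corr}
There are $\delta>0$, a finite union $\N\subset(0,T)$ of disjoint closed intervals
whose interiors cover $M$, and functions $v(t,a)\in U$, $r(t,a)\in\R$, defined for
almost all $t\in\N$ and $|a|\le\delta$, with the following properties. They are
measurable in $t$ and of class $C^2$ in $a$ with uniformly bounded derivatives,
$v(t,0)=u^0(t)$, and for each $t$ one of two cases holds:
\begin{enumerate}[\rm(I)]
\item $r(t,a)=1$ and $g_u(y^0(t),u^0(t))\,v_a(t,0)=1$;
\item $|\dot x^0(t)|\ge\delta$, $v(t,a)=u^0(t)$ and $r(t,a)=1+a/\dot x^0(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points $(\bar t,\bar u)$ described in (R3) form a compact set. For such a point
and $u$ near $\bar u$, let $X(u)$ be the orthogonal projection of the vector
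$g_u(y^0(\bar t),\bar u)$ onto the common kernel of $\varphi_i'(u)$,
$i\in I(\bar u)$. The field $X$ is of class $C^1$, its local flow preserves $U$,
and $g_uX$ is bounded below by a positive number near $(\bar t,\bar u)$. Choose a
finite cover of the compact set by small open neighborhoods of this kind.

If $(t,u^0(t))$ lies in one of them, take the first such neighborhood and let
$v(t,\cdot)$ be the integral curve of $X$ through $u^0(t)$, with the parameter
scaled as in (I). By compactness, $|g(y^0(t),u)|$ is bounded away from zero at the
uncovered points $(t,u)\in\G$ with $t$ close enough to $M$. There we use (II).
\end{proof}

\section{The Type of Minimum}\label{s:min}

We use the definition from \cite{DS} and give a name to the number occurring in it.

\begin{definition}
The process $w^0$ is an \emph{extended weak minimum of radius} $\e>0$ if
$J(w)\ge J(w^0)$ for every admissible $w=(y,u)$ for which there is a Lipschitz map
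$\sigma$ of $[0,T]$ onto itself with
\[
|\sigma(t)-t|<\e,\quad |\dot\sigma(t)-1|<\e,\quad
|y(t)-y^0(\sigma(t))|<\e,\quad |u(t)-u^0(\sigma(t))|<\e .
\]
The second and fourth inequalities are understood almost everywhere. If only
$\sigma(t)=t$ is allowed, the minimum is called \emph{weak}.
\end{definition}

Up to the end of Sec.~\ref{s:final}, $w^0$ is an extended weak minimum of radius
$\e$ satisfying Assumption R. We decrease $\delta$ so that
$|v(t,a)-u^0(t)|<\e/2$ for $|a|\le\delta$.

\section{Passage to a Problem with Controlled Time}

Treating the speed of time as a new control $\rho$, we obtain
\[
\mbox{\bf Problem B:}\quad
\begin{cases}
\dot y=\rho f(y,u),\qquad \int_0^T\rho\,dt=T,\qquad J(y(0),y(T))\to\min,\\
u(t)\in U,\qquad \Phi(y(t))\ge0 .
\end{cases}
\]
If $(y,u,\rho)$ is admissible here with $\rho$ close to $1$, and $\sigma$ is the
inverse of $t\mapsto\int_0^t\rho$, then $(y\circ\sigma,u\circ\sigma)$ is admissible
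in Problem A and has the same cost. Hence $(y^0,u^0,1)$ is optimal among the
processes of Problem B with $|u-u^0|<\e$ and with $y-y^0$, $\rho-1$ uniformly small.

The conditions in the next lemma are known, cf.\ \cite{DM,Reply}. Functions of
bounded variation are taken right-continuous, and omitted arguments refer to $w^0$.

\begin{lemma}\label{l:stat}
There are a number $c$, a row function $\psi$ of bounded variation and a
nondecreasing function $\mu$, with $\mu(0)=0$ and $d\mu$ concentrated on $M$, such that
\begin{gather}
-d\psi=\psi f_y\,dt+\Phi'\,d\mu,\qquad
\psi(0)=J_{y(0)},\quad \psi(T)=-J_{y(T)},\label{adj}
\end{gather}
and, for almost all $t$,
\begin{gather}
H(\psi(t),y^0(t),u^0(t))=c,\label{energy}\\
H(\psi(t),y^0(t),u)\le c\quad\mbox{for all } u\in U \mbox{ with } |u-u^0(t)|<\e,\label{max}\\
\psi f_u=h\varphi'(u^0),\qquad h\ge0,\qquad h\varphi(u^0)=0,\label{statu}
\end{gather}
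where $h$ is bounded and measurable. The triple $(c,\psi,\mu)$ is uniquely
determined by \eqref{adj}, \eqref{energy} and \eqref{statu}.
\end{lemma}

\begin{proof}
Fix $\e'<\e$. Restrict the controls of Problem B by $|u-u^0(t)|\le\e'$ and by a
small bound on $|\rho-1|$, and introduce $\int_0^t\rho$ as a state variable. We
apply the maximum principle for state-constrained problems with a measurably
varying control set \cite[Theorem 9.3.1]{Vinter}. It gives a nonzero collection
$(\alpha_0,c,\psi,d\mu)$ with $\alpha_0\ge0$ and with $d\mu\ge0$ concentrated on $M$,
such that \eqref{adj} holds with $\alpha_0J$ in place of $J$ and, for almost all $t$,
the function $\rho\,(H(\psi(t),y^0(t),u)-c)$ is maximal on the restricted set at
$(u^0(t),1)$. This yields \eqref{energy}, and \eqref{max} with $\e'$ in place of
$\e$. By (R2), the multiplier rule gives \eqref{statu}; here $h$ can be chosen
measurable, and it is bounded since $\G$ is compact. As $v(t,a)\in U$ for both
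signs of $a$, \eqref{statu} implies
\begin{equation}\label{va}
\psi f_u\,v_a(t,0)=0\quad\mbox{a.e. on }\N .
\end{equation}

Now let $(c,\psi,d\mu)$, with a signed measure on $M$, satisfy the adjoint equation,
\eqref{energy}, \eqref{va} and $\psi(T)=0$. We claim that it is zero. Near $T$ we
have $\psi=0$, so $c=0$. Put $G=f_uv_a(t,0)$ in case (I) and $G=f/\dot x^0$ in
case (II). Then $G$ is bounded, $\psi G=0$ and $\Phi'G=1$ almost everywhere on $\N$.

Let $\lambda(t)=\mu(T)-\mu(t)$ and $p=\psi-\lambda\Phi'$. The function $p$ is
absolutely continuous, $p(T)=0$ and $|\dot p|\le C(|p|+|\lambda|)$. We have
$\lambda=-pG$ almost everywhere on $\N$, while $\lambda$ is locally constant outside
$M$ and vanishes near $T$. Therefore $|\lambda(t)|\le C\max_{[t,T]}|p|$ for almost
all $t$, and Gronwall's inequality proves the claim.

The claim shows that $\alpha_0>0$, so we take $\alpha_0=1$. It also gives
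uniqueness. In particular the triple does not depend on $\e'$, and \eqref{max}
follows.
\end{proof}

From now on we write $f(t)=f(y^0(t),u^0(t))$ and $b(t)=\psi(t)f_y(y^0(t),u^0(t))$.
Let $E\subset\N$ be a set of full measure on which $\dot y^0=f$, the corrections
are defined, and \eqref{energy}--\eqref{va} hold. Note also that $\Phi'\ne0$ on $\N$,
because $\Phi'G=1$ with a bounded $G$.

\section{Comparison of the Multiplier at Two Instants}

Put
\[
S(t,s)=\int_t^s\bigl(b(t)f(\tau)-b(\tau)f(t)\bigr)\,d\tau .
\]
With the trivial bound $S=O(|s-t|)$, the following lemma is an estimate of the
H\"older type found in \cite{AK}. For us it is essential to retain $S$.

\begin{lemma}\label{l:two}
Let $t,s\in E$, $|u^0(s)-u^0(t)|\le\e/2$ and
$\dot x^0(t)\,(\mu(s)-\mu(t))\le0$. Then
\begin{equation}\label{two}
|\mu(s)-\mu(t)|^2\le C\bigl(|S(t,s)|+|s-t|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
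Let $l=|s-t|$, $D=\mu(s)-\mu(t)$ and
$\chi(a)=H(\psi(s),y^0(s),v(t,a))-c$. By \eqref{max} at the instant $s$, we have
$\chi\le0$ on $[-\delta,\delta]$. The adjoint equation gives
\[
\psi(s)-\psi(t)=-\int_t^sb\,d\tau-D\,\Phi'(y^0(t))+O(l|D|).
\]
Using \eqref{energy} at the instant $t$ and the sign assumption, we get
\begin{align}
\chi(0)&=(\psi(s)-\psi(t))f(t)+\psi(s)\bigl(f(y^0(s),u^0(t))-f(t)\bigr)\notag\\
&=|D\,\dot x^0(t)|+S(t,s)+O(l^2+l|D|).\label{chi}
\end{align}

In case (I), \eqref{va} gives $\chi'(0)=-D+O(l)$. Take $L$, independent of $t$
and $s$, with $|\chi'(0)|\le L\delta$ and $|\chi''|\le L$. The inequality
$\chi(a)\le0$ at $a=\chi'(0)/L$ gives $\chi'(0)^2\le-2L\chi(0)$. By \eqref{chi},
\[
D^2\le C\bigl(|S(t,s)|+l^2+l|D|\bigr).
\]
In case (II) the same bound follows from \eqref{chi} and $\chi(0)\le0$, since
$|\dot x^0(t)|\ge\delta$ and $|D|\le\mu(T)$. The term $l|D|$ is absorbed by
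Young's inequality.
\end{proof}

\section{Variations of Time on a Boundary Interval}

Fix a boundary interval $\Delta=[t_1,t_2]$. Our aim is to improve the trivial
bound for $S$ on $\Delta$. For a process $(y,u,\rho)$ of Problem B put
\[
\bar y=y-y^0,\qquad R=\rho\,\bigl(H(\psi,y,u)-c\bigr)-b\,\bar y .
\]
Suppose that the process is admissible and uniformly close to $(y^0,u^0,1)$, and
that $\Phi(y)=0$ on $M$. By \eqref{adj}, \eqref{energy} and $\int_0^T\rho\,dt=T$,
\[
\psi(T)\bar y(T)-\psi(0)\bar y(0)=\int_0^TR\,dt-\int_M\Phi'\bar y\,d\mu .
\]
The left side equals $J(w^0)-J(w)+O(|\bar y(0)|^2+|\bar y(T)|^2)$, and
$\Phi'\bar y=O(|\bar y|^2)$ on $M$. Thus optimality implies
\begin{equation}\label{incr}
\int_0^TR\,dt\le C\Bigl(|\bar y(0)|^2+|\bar y(T)|^2+\int_M|\bar y|^2d\mu\Bigr).
\end{equation}
If $u(t)=v(t,a)$, or if $u(t)=u^0(t)$ and we set $a=0$, then \eqref{energy} and
\eqref{va} give, for $|\rho-1|\le1$,
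\begin{equation}\label{Rest}
R=(\rho-1)\,b\,\bar y+O(|\bar y|^2+a^2).
\end{equation}

For $t\in E$ consider the equation
\[
r(t,a)\,g(y,v(t,a))=\dot x^0(t)+\eta .
\]
At $y=y^0(t)$, $a=0$, the derivative of its left side in $a$ equals $1$. By the
implicit function theorem it has a solution $a(t,y,\eta)$ for
$|y-y^0(t)|+|\eta|$ below a bound independent of $t$. This solution is measurable
in $t$, is of class $C^1$ in $(y,\eta)$ with uniformly bounded derivatives, and
vanishes at $(y^0(t),0)$. The controls $u=v(t,a)$, $\rho=r(t,a)$ with this $a$ will
be called the \emph{$\eta$-feedback}. Under it,
$\frac{d}{dt}(\Phi(y)-x^0)=\eta$.

\begin{lemma}\label{l:ext}
Let $(y,u,\rho)$ satisfy $\dot y=\rho f(y,u)$, $u\in U$ and $\Phi(y)=0$ on $\Delta$,
and let
\[
d=|\bar y(t_1)|+|\bar y(t_2)|+\Bigl|\int_\Delta(\rho-1)\,dt\Bigr|
\]
be small enough. Then the triple extends to an admissible process of Problem B
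such that $\Phi(y)=0$ on $M$ and, outside $\Delta$,
\[
|\bar y|+|u-u^0|+|\rho-1|\le Cd,\qquad |R|\le Cd^2 .
\]
\end{lemma}

\begin{proof}
Let $2l$ be the distance from $M$ to the complement of $\N$. We solve the equation
forward from $t_2$ and backward from $t_1$. On the component of $\N$ containing
$\Delta$ we use the $0$-feedback, and outside $\N$ the controls $(u^0,1)$. On
entering another component of $\N$, we apply for a time $l$ the $\eta$-feedback
with the constant $\eta$ that brings $\Phi(y)-x^0$ to zero, and then the
$0$-feedback. On the interval between $\N$ and $T$ we replace $\rho=1$ by the
constant that makes $\int_0^T\rho\,dt=T$.

There are finitely many steps, so the first estimate follows from Gronwall's
inequality, and the second from \eqref{Rest}. Within distance $l$ of $M$ we have
$\Phi(y)=x^0$. Elsewhere $x^0$ is bounded away from zero, so the state constraint
holds for small $d$.
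\end{proof}

Almost everywhere on $\Delta$ we have $\dot x^0=0$, hence case (I). Put
\[
F(t,y)=f\bigl(y,v(t,a(t,y,0))\bigr),\qquad A(t)=F_y(t,y^0(t)).
\]
Differentiating the identity $\Phi'(y)F(t,y)=0$ in $y$, we see that $\Phi'\xi$ is
constant along the solutions of $\dot\xi=A\xi$. So the equation $\dot Y=AY$ has a
Lipschitz $n\times(n-1)$ matrix solution whose columns form a basis of
$\ker\Phi'(y^0(t))$ for every $t\in\Delta$. Since $f(t)$ belongs to this kernel,
$f=Y\alpha'$ with a bounded measurable $\alpha'$. We add one coordinate to keep
track of time, and set
\[
\alpha=\binom{\alpha'}{1}\in\R^n,\qquad \beta=(bY,\ 0),\qquad \pi(t)=t+\mu(t).
\]
As $Y$ is Lipschitz,
\begin{equation}\label{ab}
b(t)f(\tau)=\beta(t)\alpha(\tau)+O(|t-\tau|).
\end{equation}

\begin{lemma}\label{l:second}
There is $C_0>0$ such that, for every $\theta\in L^\infty(\Delta)$ and every
solution of $\dot\zeta=\theta\alpha$,
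\begin{equation}\label{second}
\int_\Delta\theta\,\beta\zeta\,dt\le
C_0\Bigl(|\zeta(t_1)|^2+|\zeta(t_2)|^2+\int_{(t_1,t_2]}|\zeta|^2d\pi\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta'$ consist of the first $n-1$ coordinates of $\zeta$, and let
$\xi=Y\zeta'$. Then $\dot\xi=A\xi+\theta f$ and $b\xi=\beta\zeta$. For small
$\kappa>0$ solve $\dot y=(1+\kappa\theta)F(t,y)$ on $\Delta$, starting from a point
$y^0(t_1)+\kappa\xi(t_1)+o(\kappa)$ of the surface $\Phi=0$. The solution stays on
this surface, and $\bar y/\kappa\to\xi$ uniformly. Extend it by Lemma~\ref{l:ext}.

By \eqref{Rest}, on $\Delta$ we have $R=\kappa\theta\,b\bar y+O(|\bar y|^2)$, with a
constant independent of $\theta$ once $\kappa\|\theta\|_\infty\le1$. Substitute this
in \eqref{incr}, divide by $\kappa^2$ and let $\kappa\to0$:
\[
\int_\Delta\theta\,b\xi\,dt\le C\Bigl(|\xi(t_1)|^2+|\xi(t_2)|^2+
\Bigl|\int_\Delta\theta\,dt\Bigr|^2+\int_\Delta|\xi|^2d\pi\Bigr).
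\]
Since $\int_\Delta\theta\,dt$ is the increment of the last coordinate of $\zeta$,
this implies \eqref{second}.
\end{proof}

The form in \eqref{second} contains no term in $\theta^2$. The matrix $P$ in the
next proof is the one associated with such forms in \cite{JS,Mol}. We give its
construction in full, since our coefficients are only measurable.

\begin{lemma}\label{l:V}
There is a bounded nondecreasing function $V$ on $\Delta$ such that, for almost
all $t\in\Delta$ and all $s\in(t,t_2]$,
\[
|S(t,s)|\le(s-t)\bigl(V(s)-V(t)\bigr).
\]
\end{lemma}

\begin{proof}
For $t\in\Delta$ and $z\in\R^n$ let
\[
Q(t,z)=\inf\Bigl\{C_0|\zeta(t_2)|^2+C_0\int_{(t,t_2]}|\zeta|^2d\pi
-\int_t^{t_2}\theta\,\beta\zeta\,d\tau\Bigr\},
\]
where the infimum is over $\theta\in L^\infty$, with $\dot\zeta=\theta\alpha$ and
$\zeta(t)=z$. The choice $\theta=0$ gives $Q\le C|z|^2$. Inequality \eqref{second},
with $\theta$ extended by zero to $[t_1,t]$, gives $Q\ge-C|z|^2$.

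The expression in braces is a quadratic form in $(z,\theta)$, and the
parallelogram identity passes to its infimum in $\theta$. Being also locally
bounded, $Q(t,\cdot)$ is a quadratic form. Thus $Q(t,z)=\langle P(t)z,z\rangle$ with
a bounded symmetric matrix $P(t)$. Concatenating controls, we obtain for $t<s$
\begin{equation}\label{dp}
Q(t,\zeta(t))\le Q(s,\zeta(s))+C_0\int_{(t,s]}|\zeta|^2d\pi
-\int_t^s\theta\,\beta\zeta\,d\tau .
\end{equation}
For $\theta=0$ this says that $\widetilde P=P+C_0\pi\,\mathrm{Id}$ is nondecreasing.
Hence $P$ is differentiable almost everywhere, and
$\|P(s)-P(t)\|\le V_0(s)-V_0(t)$ with $V_0=\operatorname{tr}\widetilde P+C_0\pi$.

Let $t$ be a point of differentiability of $P$ and $\pi$ and a Lebesgue point of
$\alpha$ and $\beta$. Take a constant $\theta$ in \eqref{dp}, divide by $s-t$ and
let $s\to t$:
\[
0\le\langle\dot Pz,z\rangle+C_0\dot\pi|z|^2+
\theta\,\bigl(2\langle P\alpha,z\rangle-\beta z\bigr).
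\]
Since $\theta\in\R$ is arbitrary, $\beta(t)z=2\langle P(t)\alpha(t),z\rangle$ for
all $z$. By \eqref{ab} and the symmetry of $P$, for almost all $t$ and $\tau$,
\[
b(t)f(\tau)-b(\tau)f(t)=
2\bigl\langle(P(t)-P(\tau))\alpha(t),\alpha(\tau)\bigr\rangle+O(|t-\tau|).
\]
Integration in $\tau$ proves the lemma with $V(t)=C(V_0(t)+t)$.
\end{proof}

\section{Decomposition of the Measure}

Split the essential range of $u^0$ into $N$ Borel sets of diameter at most $\e/2$.
After removing a null set from $E$, we denote by $E_1,\dots,E_N$ their preimages
in $E$. These sets may be intermingled in an arbitrary way. We shall use an
obvious consequence of monotonicity: if a Borel set $Z$ consists of continuity
points of $\mu$, then
\begin{equation}\label{osc}
d\mu(Z)\le\sup_{s,t\in Z}|\mu(s)-\mu(t)| .
\end{equation}

\begin{lemma}\label{l:arc}
For every boundary interval $\Delta$ there are nondecreasing functions
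$\lambda_1,\dots,\lambda_N\in W^{1,2}(\Delta)$ such that
$\mu(t)\in\{\lambda_1(t),\dots,\lambda_N(t)\}$ at each continuity point $t\in\Delta$
of $\mu$. On $\Delta$ the measure $d\mu$ has no singular continuous component, and
the density of its absolutely continuous component belongs to $L^2(\Delta)$.
\end{lemma}

\begin{proof}
Inside $\Delta$ we have $\dot x^0=0$, so the sign assumption of Lemma~\ref{l:two}
holds. Together with Lemma~\ref{l:V}, this gives sets $E_j'$ of full measure in
$E_j\cap\Delta$ and a bounded nondecreasing function $V_1$ such that
\begin{equation}\label{key}
\frac{|\mu(s)-\mu(t)|^2}{s-t}\le V_1(s)-V_1(t)\qquad
\mbox{for } t<s \mbox{ in } E_j' .
\end{equation}
Empty sets $E_j'$ can be ignored. Take increasing finite subsets of $E_j'$ with
union dense in $E_j'$. Interpolate $\mu$ linearly between their points, and extend
by constants. By \eqref{key} the interpolants are bounded in $W^{1,2}(\Delta)$, so a
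subsequence converges uniformly to a nondecreasing $\lambda_j\in W^{1,2}(\Delta)$.
The restriction of $\mu$ to $E_j'$ is continuous by \eqref{key}, hence
$\mu=\lambda_j$ on $E_j'$. The closures of the sets $E_j'$ cover $\Delta$, and the
first assertion follows.

Let $Z\subset\Delta$ be a Borel null set of continuity points of $\mu$, and
$Z_j=Z\cap\{\mu=\lambda_j\}$. For an open set $\mathcal O\supset Z$, apply
\eqref{osc} to the part of $Z_j$ in each component of $\mathcal O$. This gives
$d\mu(Z_j)\le\int_{\mathcal O\cap\Delta}\dot\lambda_j\,dt$, which can be made
arbitrarily small. So $d\mu(Z)=0$. Finally, $\dot\mu=\dot\lambda_j$ almost everywhere
on $E_j'$, whence $\dot\mu\in L^2(\Delta)$.
\end{proof}

Denote by $\mathcal H^{1/2}$ the Hausdorff measure of dimension $1/2$.

\begin{lemma}\label{l:haus}
The singular continuous component of $d\mu$ is concentrated on $\partial M$ and
vanishes on every Borel set $Z$ with $\mathcal H^{1/2}(Z)=0$.
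\end{lemma}

\begin{proof}
The interior of $M$ is covered by countably many boundary intervals, so the first
assertion follows from Lemma~\ref{l:arc}.

Split each $E_j$ into the parts where $\dot x^0\le0$ and $\dot x^0>0$. For two points
of the first part, apply Lemma~\ref{l:two} with the earlier point as $t$. For two
points of the second part, apply it with the later point as $t$. Since
$S=O(|s-t|)$, on each of the $2N$ parts we get $|\mu(s)-\mu(t)|\le C|s-t|^{1/2}$.
This bound extends to the continuity points of $\mu$ in the closure of the part,
and the closures cover $M$. By \eqref{osc}, the nonatomic mass of any interval of
length $l$ is at most $2NCl^{1/2}$. The second assertion follows.
\end{proof}

Let $U^-(t)$ and $U^+(t)$ be the sets of essential limit values of $u^0$ at $t$ from
the left and from the right.

\begin{lemma}\label{l:atom}
If $d\mu$ has an atom at $t$, then there is $u^-\in U^-(t)$ such that
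$|u^--u^+|\ge\e$ for all $u^+\in U^+(t)$.
\end{lemma}

\begin{proof}
Let $\nu>0$ be the mass of the atom and $H^\pm(u)=H(\psi(t\pm0),y^0(t),u)$. Then
$H^+=H^--\nu g(y^0(t),\cdot)$. By \eqref{energy} and \eqref{max}, for
$u^\pm\in U^\pm(t)$ we have $H^\pm(u^\pm)=c$, and $H^\pm(u)\le c$ whenever $u\in U$ and
$|u-u^\pm|<\e$.

Since $x^0\ge0=x^0(t)$, there is $u^-\in U^-(t)$ with $g(y^0(t),u^-)\le0$. Suppose
that $|u^--u^+|<\e$ for some $u^+\in U^+(t)$. Then
$c\ge H^+(u^-)=c-\nu g(y^0(t),u^-)$. Hence $g(y^0(t),u^-)=0$, and $u^-$ is a local
maximizer on $U$ of both $H^-$ and $H^+$. Their gradients, and therefore
$\nu g_u(y^0(t),u^-)$, are linear combinations of $\varphi_i'(u^-)$, $i\in I(u^-)$.
This contradicts (R3).
\end{proof}

\section{The Main Result}\label{s:final}

Lemmas \ref{l:stat} and \ref{l:arc}--\ref{l:atom} together give the following
theorem.

\begin{theorem}\label{main}
Let the data of Problem A be of class $C^2$. Let $w^0$, with a bounded measurable
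control, satisfy Assumption R and be an extended weak minimum of radius $\e$. Then
there is a unique triple $(c,\psi,d\mu)$, with $d\mu\ge0$ concentrated on $M$, that
satisfies \eqref{adj}--\eqref{statu}. It has the following properties.
\begin{enumerate}[\rm(a)]
\item On every boundary interval, $d\mu$ is the sum of a measure with a square
integrable density and at most countably many atoms. Outside the atoms, the graph
of $\mu$ over this interval is covered by the graphs of finitely many functions of
class $W^{1,2}$.
\item The singular continuous component of $d\mu$ is concentrated on $\partial M$ and
vanishes on $\mathcal H^{1/2}$-null sets. If $\mathcal H^{1/2}(\partial M)=0$, in
particular if there are at most countably many junction points, then on $[0,T]$
\[
d\mu=\dot\mu(t)\,dt+\sum_k\nu_k\,\delta_{s_k},\qquad \dot\mu\ge0,\quad \nu_k>0,
\]
where $\dot\mu$ is the pointwise derivative and the sum may be empty.
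\item At every atom, some left essential limit value of $u^0$ is at distance at least
$\e$ from all right ones. In particular, there are finitely many atoms if $u^0$ has
one-sided limits everywhere.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the assumptions of \cite{DS} we have $\psi f_u=0$ and $g_u\ne0$ inside the
boundary interval. The function $p=\psi+\mu\Phi'$ is Lipschitz, and $\mu g_u=pf_u$.
So $\mu$ is Lipschitz there together with $u^0$, and we recover
\cite[Theorems 9.1 and 14.1]{DS} for $C^2$ data.
\end{remark}

\begin{remark}
The second variation requires more smoothness than \cite[Theorem 9.1]{DS}; in
particular, we use $J\in C^2$. The absence of endpoint constraints is used in
Lemmas \ref{l:stat} and \ref{l:ext}. We do not know whether the condition on
$\partial M$ in (b) can be dropped.
\end{remark}

\section{Examples Where the Measure Has Atoms}

\subsection{Atoms at Transversal Junctions}

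We take a member of the family of problems from \cite[Sec.~10.2]{DS}, where only the
stationarity of the process below was established:
\begin{gather*}
\dot z=k(u):=\tfrac34u^4-\tfrac14u^2,\qquad \dot x=u,\qquad u^2\le1,\qquad x\ge0,\\
J=z(0)-z(3)+\tfrac12\bigl(x(0)+x(3)\bigr)\to\min .
\end{gather*}
Let $u^0=-1,0,1$ on $[0,1]$, $[1,2]$, $[2,3]$, and $x^0=0$ on $[1,2]$. Then
$J(w^0)=0$. We claim that this is an extended weak minimum of radius $1/2$.

For a competing process put $t_i=\sigma^{-1}(i)$, $i=1,2$. Then
\[
J=\tfrac12\bigl(x(t_1)+x(t_2)\bigr)-\int_0^{t_1}\Bigl(k(u)+\frac u2\Bigr)dt
-\int_{t_1}^{t_2}k(u)\,dt-\int_{t_2}^3\Bigl(k(u)-\frac u2\Bigr)dt .
\]
The first integrand equals $\frac14u(u+1)(3u^2-3u+2)$, which is nonpositive for
$u\in[-1,0]$. The third is symmetric to it, and the second is nonpositive for
$|u|\le1/2$. Hence $J\ge0$.

The unique multipliers are $\psi_z=1$ and $\psi_x=\frac12,0,-\frac12$ on the three
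intervals, so $d\mu=\frac12(\delta_1+\delta_2)$. Thus atoms can occur under all the
hypotheses of \cite[Theorem 9.1]{DS}. The argument indicated in \cite{Reply} works
when the jump of the control is smaller than the radius of the minimum, by
Lemma~\ref{l:atom}, but not in general.

\subsection{Infinitely Many Atoms}

Finitely many systems $f_1,f_2,\dots$, called \emph{modes}, can be combined into the
system $\sum_i\chi(\omega-i)f_i$ with an extra unconstrained control $\omega$. Here
$\chi\in C^\infty$ equals $1$ on $[-\frac14,\frac14]$ and vanishes outside
$(-\frac12,\frac12)$. Let $\omega^0(t)$ be the number of the mode used at time $t$.
If $\e\le1/4$, a competing process uses at time $t$ the mode with number
$\omega^0(\sigma(t))$.

Consider the state $(x,z,z_0)$ with $x\ge0$, a free control $v$, and four modes:
\[
(\dot x,\dot z,\dot z_0)=(-1,0,0),\qquad (1,0,0),\qquad
(v,\ \iota,\ v^2+\iota zv+x)\quad(\iota=\pm1).
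\]
Let $J=z_0(3)-z_0(0)+z(0)^2$. The reference process starts at $(1,0,0)$ and has $v=0$.
It uses the first mode on $[0,1]$, the second on $[2,3]$, and the mode $\iota=(-1)^k$
on $(s_{k+1},s_k)$, where $s_k=1+4^{-k}$, $k\ge0$. Then $M=[1,2]$, Assumption R
holds, and $J(w^0)=0$.

Take a competing process with $\e=1/4$, and put $\hat s_k=\sigma^{-1}(s_k)$,
$\bar z=z-z(0)$. Each interval $(\hat s_{k+1},\hat s_k)$ is longer than all the
earlier ones together. So $\bar z(\hat s_k)$ has the sign $(-1)^k$, and
\[
\int_{\hat s_{k+1}}^{\hat s_k}(\iota\bar zv+x)\,dt
=|\bar z(\hat s_k)|\,x(\hat s_k)+|\bar z(\hat s_{k+1})|\,x(\hat s_{k+1})\ge0 .
\]
The rest of the cost is $z(0)^2+\int(v^2+\iota z(0)v)\,dt$, where the interval of
integration has length at most $3$. It is also non-negative. Thus $w^0$ is an extended
weak minimum. Condition \eqref{statu} gives $\psi_x=\iota z^0$ on $(1,2)$, so $d\mu$
has an atom of mass $2|z^0(s_k)|>0$ at every $s_k$, $k\ge1$.

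\section{Examples Where the Measure Is Singular Continuous}

In this section $\K\subset[0,1]$ is the middle-thirds Cantor set.

\subsection{A Weak Minimum}

For any integer $r\ge2$ we construct a problem with $C^r$ data and a weak minimum that
satisfies Assumption R, has one boundary interval with transversal junctions, and has
a nonzero, purely singular continuous multiplier. The construction uses a variant of
Whitney's function that is not constant on an arc of critical points \cite{Wh}.
Choose an integer $d$ with $\gamma:=d\log2/\log3>r$; then $d\ge4$. Put
$N=2^d=3^\gamma$.

\smallskip\emph{The arc.}
Let $Q=[0,1]^d$ and $\mathbf 1=(1,\dots,1)$. Let $S_1,\dots,S_N$ be the homotheties
of ratio $1/3$ centered at the vertices of $Q$, with $S_1(0)=0$ and
$S_N(\mathbf 1)=\mathbf 1$. For $i<N$ join $S_i(\mathbf 1)$ to $S_{i+1}(0)$ by a
simple polygonal line $\Lambda_i\subset Q$ with edges parallel to the axes. We choose
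these lines pairwise disjoint and meeting the cubes $S_j(Q)$ only at their ends. This
is possible because the complement of the cubes in $Q$ is connected and, as $d\ge3$,
stays connected when polygonal lines are removed.

Call the lines $S_{i_1}\cdots S_{i_k}(\Lambda_i)$ the \emph{links of generation} $k$,
$k\ge0$. Together with $\K^d$ they form a simple arc $W$ from $0$ to $\mathbf 1$, with
consecutive pieces $S_1(W),\Lambda_1,S_2(W),\dots,S_N(W)$. The relations
\[
\varkappa(S_iq)=\frac{i-1+\varkappa(q)}{N},\qquad \varkappa=\frac iN\ \mbox{ on }\Lambda_i
\]
define a continuous function on $W$. It is nondecreasing from $0$ to $1$ along $W$ and
constant on each link. We claim that
\begin{equation}\label{flat}
|\varkappa(q)-\varkappa(q')|\le C|q-q'|^\gamma\qquad(q,q'\in W).
\end{equation}
For $q'=0$ this holds because $q\in S_1^k(W)\setminus S_1^{k+1}(W)$ implies
$\varkappa(q)\le N^{-k}$ and $3^{-k}\le C|q|$. The case $q'=\mathbf 1$ is similar.

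In general, by self-similarity we may assume that $q$ and $q'$ do not lie in the same
$S_i(W)$. The claim is clear if they lie in one $\Lambda_i$ or in disjoint pieces.
Otherwise, say, $q\in S_i(W)$ and $q'$ lies on an adjacent link, with common end $q_*$.
Then $\varkappa(q')=\varkappa(q_*)$. Also $|q-q_*|\le C|q-q'|$, since the cube and the
polygonal line meet only at $q_*$. This reduces the claim to the cases already treated.

We apply Whitney's extension theorem in the class $\mathrm{Lip}(\gamma)$
\cite[Ch.~VI, Theorem 4]{Stein}, prescribing zero derivatives on $W$. It extends
$\varkappa$ to a $C^r$ function on $\R^d$ such that \eqref{flat} holds for all
$q\in\R^d$ and $q'\in W$.

\smallskip\emph{A convex function.}
Let $\varrho$ be the regularized distance to $\K$ \cite[Ch.~VI, Theorem 2]{Stein}. It
is comparable to the distance, smooth outside $\K$, and satisfies
$|\varrho^{(j)}|\le C_j\varrho^{1-j}$. Take $\ell_1$ with
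$\ell_1''=\varrho^{2\gamma-2}$ and put $\ell(q)=\sum_i\ell_1(q_i)$. Then $\ell\in C^r$.
Every interval contains a subinterval of proportional length that is disjoint from
$\K$. Hence there is $c_1>0$ with
\begin{equation}\label{breg}
\ell(q)-\ell(q')-\langle\nabla\ell(q'),q-q'\rangle\ge c_1|q-q'|^{2\gamma}
\qquad(q,q'\in\R^d).
\end{equation}

The map $\nabla\ell$ is a homeomorphism acting coordinatewise, so it sends links to
polygonal lines with edges parallel to the axes. The image of a link of generation $k$
has length $O(3^{-k(2\gamma-1)})$. The same bound holds for the diameter of the image of
a cube $S_{i_1}\cdots S_{i_k}(Q)$. There are $O(3^{k\gamma})$ such links and cubes, and
$2\gamma-1>\gamma$. Therefore the arc $\nabla\ell(W)$ has finite length, and its subset
$\nabla\ell(\K^d)$ has length zero.

Parametrize this arc by length as $p(t)$, $t\in\Delta=[1,t_2]$, starting at
$\nabla\ell(0)$, and put
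\[
q^0(t)=(\nabla\ell)^{-1}(p(t)),\qquad \mu(t)=\varkappa(q^0(t)).
\]
Almost everywhere, $\dot p(t)$ is one of the vectors $\pm e_1,\dots,\pm e_d$ and
$\dot\mu(t)=0$. The function $\mu$ is continuous and nondecreasing from $0$ to $1$.
Thus $d\mu$ is singular continuous.

\smallskip\emph{The problem.}
Let $T=t_2+1$. The state is $(x,z,z_0)\in\R\times\R^d\times\R$ with $x\ge0$, and the
controls $v\in\R$, $q\in\R^d$ are free. The modes are $(-1,0,0)$, $(1,0,0)$ and, for
each $e\in\{\pm e_1,\dots,\pm e_d\}$,
\[
\dot x=v,\qquad \dot z=q,\qquad
\dot z_0=\langle e,z\rangle+\ell(q)-v\varkappa(q)+Kv^2 .
\]
The cost is
\[
J=z_0(T)-z_0(0)+\langle p(1),z(0)\rangle-\langle p(t_2),z(T)\rangle+x(T).
\]
The reference process starts at $(1,0,0)$ and uses the first mode on $[0,1]$ and the
second on $[t_2,T]$, with $v=0$, $q=0$. On $\Delta$ it has $v=0$, $q=q^0(t)$ and
$e=\dot p(t)$. So $M=\Delta$, and Assumption R holds.

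A process with uniformly close controls uses the same modes at the same times.
Integration by parts gives
\[
J=1+\int_\Delta x\,d\mu+\int_\Delta\Bigl(\ell(q)-\langle p,q\rangle
-v\bigl(\varkappa(q)-\varkappa(q^0)\bigr)+Kv^2\Bigr)dt .
\]
By \eqref{flat} and \eqref{breg}, the last integrand minus its value at $(0,q^0)$ is at
least
\[
c_1|q-q^0|^{2\gamma}-C|v|\,|q-q^0|^\gamma+Kv^2,
\]
which is non-negative for large $K$. Hence $w^0$ is a weak minimum.

Take any multipliers satisfying the adjoint equation, the transversality conditions
with a factor $\alpha_0\ge0$ at the cost, and stationarity in $v$. Then $\psi_x=0$ on
$[0,1)$, $\psi_x=-\alpha_0\mu$ inside $\Delta$, and $\psi_x=-\alpha_0$ on $(t_2,T]$.
So the multiplier of the state constraint is $\alpha_0\,d\mu$, and $\alpha_0=0$ makes all
multipliers vanish. Consequently, the extended weak minimum in Theorem~\ref{main}(a),(b)
cannot be replaced by a weak one.

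\subsection{A Constraint of Order Two}

Now let $q$ be scalar. Take $\ell\in C^\infty(\R)$ such that $0\le\ell''\le1$, $\ell''$
vanishes exactly on $\K$, $\ell'(0)=1$ and $\ell'(\R)=\R$. Let $k$ be the Cantor
function, extended by $0$ and $1$, and $\varkappa(q)=\int_0^qk\ell''$. All derivatives of
$\ell''$ vanish on $\K$, and $k$ is locally constant outside $\K$, so
$\varkappa\in C^\infty$. Take also a smooth $\eta\ge0$ that vanishes exactly on $[0,1]$
and has $|\eta'|\le1/2$.

Put $t_2=\ell'(1)$ and $T=t_2+1$, and define
\[
\ell'(q^0(t))=t,\qquad \lambda(t)=\varkappa(q^0(t)),\qquad
\mu(t)=\dot\lambda(t)=k(q^0(t)).
\]
Since $\ell'(\K)$ is a null set, $d\mu$ is singular continuous. Consider the problem
\begin{gather*}
\ddot x=v+\eta(q),\qquad \dot z=q,\qquad x\ge0,\\
J=\int_0^T\Bigl(z+\ell(q)+v\varkappa(q)+v^2+\int_0^q\eta'\varkappa\Bigr)dt
-Tz(T)-\lambda(T)\dot x(T)+x(T)\to\min ,
\end{gather*}
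which takes the form of Problem A after adding $\dot x$ and the integral as state
variables. Integration by parts gives
\[
J=\int_0^Tx\,d\mu+\int_0^T\Bigl(\ell(q)-tq+v(\varkappa(q)-\lambda)+v^2
+\int_0^q\eta'(\varkappa-\lambda)\Bigr)dt .
\]
Let $B=\int_{q^0}^q(\ell'-t)\ge0$. We have
$|\varkappa(q)-\lambda|\le|\ell'(q)-t|\le\sqrt{2B}$. So the last integrand minus its
value at $(0,q^0)$ is at least $B/2-|v|\sqrt{2B}+v^2\ge0$.

Thus the process with the continuous control $v=0$, $q=q^0(t)$ and with
$x(1)=\dot x(1)=0$ is a global minimum. Its contact set is $[1,t_2]$. Stationarity in $v$
gives $\psi_{\dot x}=\alpha_0\lambda$, whence $\psi_x=-\alpha_0\mu$. As before, the
multiplier of the state constraint is $\alpha_0\,d\mu$ with $\alpha_0>0$. So
Theorem~\ref{main}(a),(b) does not extend to constraints of order two, even for
$C^\infty$ data.

\section{Conclusions}

For a problem with $C^2$ data, free endpoints and one regular state constraint of order
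one, the decomposition of the multiplier on a boundary interval into a density and atoms
follows from extended weak minimality alone. No regularity of the bounded control is
needed. The decomposition holds on the whole time interval when the set of junction points
is $\mathcal H^{1/2}$-null; larger junction sets remain to be studied. Atoms can occur, but
only where the control oscillates by at least the radius of the minimum. Both the
variations of time and the first order of the constraint are essential, since without
either of them the multiplier can be purely singular continuous.

\end{document}
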